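# Sharp Efficiency Bounds for Bivariate Radialsymmetric Riemann-Sum Kernel Estimation of the Poverty Index

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ciss, Sinclair, Bangoura and Diakhaby estimated the bidimensional Foster–Greer–Thorbecke (FGT) index by a Riemann sum of a radialsymmetric kernel density estimator. Their mean square consistency theorem announces a limiting variance below that of the empirical estimator. We correct this variance and determine how small radial symmetry allows it to be. Under a mild summability condition on the kernel $K$, for every density and all bandwidths tending to zero, the limit is governed by a constant $\kappa(K)\ge1$, where $\kappa=1$ gives the empirical variance. Our main theorem shows that the infimum of $\kappa(K)-1$ over radial kernels supported in a disc of radius $R$ is
$$\exp\{-(\sqrt2\pi^2/b+o(1))R^2\sqrt{\log R}\},\qquad R\to\infty,$$
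where $b$ is the Landau–Ramanujan constant. We also prove that a radial kernel with $\kappa(K)=1$ and tail $O(\exp(-c|x|^2\sqrt{\log|x|}))$ exists if and only if $c\le\pi/(\sqrt2\,b)$. The impossibility statements allow signed kernels, and both constants are reached by smooth probability densities.

**Keywords:** Bidimensional Poverty Index, Radialsymmetric Kernel, Riemann Sums, Uniform Mean Square Consistency, Asymptotic Efficiency, Sums of Two Squares

## 1. Introduction and Motivations

A bivariate kernel density estimator is usually built either from a product of univariate kernels or from a radialsymmetric kernel, which depends only on the Euclidean norm $|x|$ (see Silverman [20]). The second choice treats all directions alike. This paper measures its statistical cost when the density estimate is summed over a grid to estimate a poverty index.

Let $X_1,X_2,\dots$ be independent observations of two well-being indicators, with density $f$ on $[0,\infty)^2$, extended by zero to the plane. For poverty lines $z\in(0,\infty)^2$ and aversion parameters $\alpha\in[0,\infty)^2$, the extension by Duclos et al. [8] of the FGT index [9] is
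$$P(z,\alpha)=\int g_{z,\alpha}f,\qquad g_{z,\alpha}(x)=\prod_{j=1}^2\Big(1-\frac{x_j}{z_j}\Big)^{\alpha_j}\mathbf 1_{[0,z_j]}(x_j),\tag{1}$$
with $0^0=1$. The empirical estimator $\widehat P_n=n^{-1}\sum_{k\le n}g_{z,\alpha}(X_k)$ is unbiased, and
$$n\operatorname{Var}\widehat P_n(z,\alpha)=P(z,2\alpha)-P(z,\alpha)^2.\tag{2}$$
For deterministic bandwidths $h=(h_1,h_2)$, the Riemann-sum kernel estimator is
$$P_n^K(z,\alpha)=\frac1n\sum_{k=1}^nG(X_k),\qquad G(x)=\sum_{m\in\mathbb Z^2}g_{z,\alpha}(hm)\,K\Big(\frac xh-m\Big),\tag{3}$$
where products and quotients of vectors are taken coordinatewise.

Dia [7] introduced the univariate version of (3). Ciss et al. [4] treated bivariate product kernels, Ciss and Diakhaby [5] studied asymptotic normality, and Ciss et al. [3] proposed a univariate bias reduction. For radial kernels, Ciss, Sinclair, Bangoura and Diakhaby [6] state almost sure and mean square consistency, uniformly on bounded rectangles and under regularity conditions on $f$. Their Theorems 3 and 4 also assert that
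$$n\operatorname{Var}P_n^K(z,\alpha)\to\Big(\int K^2\Big)P(z,2\alpha)-P(z,\alpha)^2,\tag{4}$$
from which they infer a gain over $\widehat P_n$.

The constant in (4) must be replaced by a number $\kappa(K)\ge1$, which equals 1 exactly when the integer translates of $K$ form a partition of unity. A compactly supported radial function cannot have this property. This is known in approximation theory (Wu [21]), in tomography (Nilchian et al. [16]) and from the Steinhaus tiling problem (Beck [1]; see also [10, 11]). Nilchian et al. also minimize the deviation from a partition of unity within the Kaiser–Bessel family.

Two quantitative questions remain. How close to 1 can $\kappa$ be, among all radial kernels with a given support? How fast can a radial kernel decay if $\kappa=1$? Theorems 2 and 3, our main results, answer them with sharp constants, the first one for large supports. To our knowledge both are new.

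We use the following hypotheses on the real Borel function $K$, where $Q=[0,1)^2$ and $k_p=\sup_{x\in p+Q}|K(x)|$:

$(H_1)$ $\ \|K\|_*:=\sum_{p\in\mathbb Z^2}k_p<\infty$;

$(H_2)$ $\ \int K=1$;

$(H_3)$ $\ K(x)$ depends only on $|x|$.

A *kernel* satisfies $H_1$ and $H_2$, and a *radial kernel* also satisfies $H_3$. Hypothesis $H_1$ holds for every bounded $K$ that is $O(|x|^{-2-\varepsilon})$ at infinity. It replaces the variation and Lipschitz hypotheses of [6].

## 2. Construction of the Efficiency Constant from the Riemann Sum

When $h$ is small, the weight $g_{z,\alpha}(hm)$ in (3) can be replaced by $g_{z,\alpha}(x)$ for most $x$. This leads to the periodic function $K^\circ(x)=\sum_mK(x-m)$. Put $\widehat K(\xi)=\int K(x)e^{-2\pi ix\cdot\xi}dx$. The Fourier coefficients of $K^\circ$ are the numbers $\widehat K(m)$, so Parseval's identity gives
$$\kappa(K):=\int_Q(K^\circ)^2=\sum_{p\in\mathbb Z^2}\int K(x)K(x+p)\,dx=1+\sum_{m\ne0}|\widehat K(m)|^2.\tag{5}$$

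For a radial kernel, $\widehat K(m)$ depends only on $|m|^2$. This number ranges over the set $\mathcal S$ of positive integers that are sums of two squares. The density of $\mathcal S$ involves the Landau–Ramanujan constant $b$, and we set
$$b=\frac1{\sqrt2}\prod_{\substack{p\ \mathrm{prime}\\ p\equiv3\ (4)}}(1-p^{-2})^{-1/2}=0.7642\ldots,\qquad c_*=\frac{\pi}{\sqrt2\,b}=2.906\ldots$$

To measure the error of the replacement, let $\bar h=\max(h_1,h_2)$ and
$$\omega(t)=\sup_{|a|_\infty\le t}\int|f(x+a)-f(x)|\,dx,\qquad \Omega=\sum_pk_p\,\omega\big((|p|_\infty+1)\bar h\big).$$
For every density and every kernel, $\Omega\to0$ as $\bar h\to0$, by dominated convergence. Only Corollary 1 needs an additional assumption on $f$:

$(C)$ $\ \omega(t)=O(t)$, which holds if $f$ has bounded variation on $\mathbb R^2$.

## 3. Convergence Properties of the Estimator

Suprema in $(z,\alpha)$ are over all of $(0,\infty)^2\times[0,\infty)^2$. Define the excess risk
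$$\Delta_n(K)=\sup_{z,\alpha}\ n\big\{\mathbb E(P_n^K-P)^2-\mathbb E(\widehat P_n-P)^2\big\}.$$

### 3.1. Uniform Consistency, Bias and Variance

The first theorem is elementary. It identifies the quantity to be optimized.

**Theorem 1.** Let $K$ be a kernel and $f$ any density.

1) For all $n,h,z,\alpha$,
$$|\mathbb EP_n^K-P|\le9\Omega,\qquad \big|n\operatorname{Var}P_n^K-\kappa(K)P(z,2\alpha)+P(z,\alpha)^2\big|\le31\|K\|_*\Omega.$$
Consequently
$$|\Delta_n(K)-(\kappa(K)-1)|\le31\|K\|_*\Omega+81n\Omega^2.\tag{6}$$

2) If $\bar h\to0$, then $\sup_{z,\alpha}\mathbb E(P_n^K-P)^2\to0$, and $\sup_{z,\alpha}|P_n^K-P|\to0$ almost surely.

**Remark 1.** Formula (4) keeps only the term $p=0$ of (5). The other terms, discarded through Theorem 5 of [6], do not vanish in general. For the radial Epanechnikov kernel used there, $\int K^2=4/(3\pi)$. With $\alpha=0$ and $P(z,0)>4/(3\pi)$, the right side of (4) would be negative.

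### 3.2. Optimal Mean Square Behavior of Radialsymmetric Kernels

Let $\mathcal E(R)$ be the infimum of $\kappa(K)-1$ over the radial kernels that vanish for $|x|>R$. With such a kernel, each observation enters $O(R^2)$ terms of (3) for large $R$, so $R$ measures the computational cost. By Theorem 1, whatever the density, the infimum of the limits of $n\operatorname{Var}P_n^K$ in this class is
$$P(z,2\alpha)-P(z,\alpha)^2+\mathcal E(R)\,P(z,2\alpha).$$
The same holds for the mean square error when $n\Omega^2\to0$.

**Theorem 2.** We have $\mathcal E(R)>0$ for every $R>0$, and
$$\lim_{R\to\infty}\frac{-\log\mathcal E(R)}{R^2\sqrt{\log R}}=2\pi c_*=\frac{\sqrt2\,\pi^2}{b}=18.26\ldots$$
The limit is unchanged if the infimum is restricted to $C^\infty$ probability densities with $\|K\|_*\le9$.

The theorem determines how the support must grow with the sample size.

**Corollary 1.** Assume $C$. Let $\gamma>0$, let $\bar h=O(n^{-\beta})$ with $\beta>\max(\gamma,(1+\gamma)/2)$, and put
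$$R_n=\frac{\sqrt{\gamma b\log n}}{\pi(\log\log n)^{1/4}}.$$

1) If $t>1$, there are smooth nonnegative radial kernels $K_n$ supported in $|x|\le tR_n$ with $n^\gamma\Delta_n(K_n)\to0$.

2) If $0<t<1$, then $n^\gamma\Delta_n(K_n)\to\infty$ for every sequence of radial kernels supported in $|x|\le tR_n$ with $\sup_n\|K_n\|_*<\infty$.

Without compact support the loss can be removed. The next theorem gives the exact condition, including the critical case.

**Theorem 3.** Let $c>0$. A radial kernel such that
$$\kappa(K)=1\quad\text{and}\quad K(x)=O\big(e^{-c|x|^2\sqrt{\log|x|}}\big)\quad(|x|\to\infty)$$
exists if and only if $c\le c_*$. For $c=c_*$ it can be chosen to be a $C^\infty$ probability density.

**Remark 2.** A function tiles the plane with every rotation of $\mathbb Z^2$ exactly when its Fourier transform vanishes on the circles $|\xi|^2\in\mathcal S$ (see [1, 10]). Averaging over rotations preserves this property, the integral and any radial majorant. Hence $c_*$ is also the exact decay threshold for bounded tiling functions of this kind with nonzero integral.

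## 4. Examples and Commentary

Table 1 follows from (5). The third row uses only the four terms with $|m|=1$, and $J_2$ is the Bessel function.

**Table 1.** *The constant in (4) and the correct constant.*

| Kernel | $\int K^2$ | $\kappa(K)$ |
|---|---|---|
| Product triangular on $[-1,1]^2$ | $4/9$ | $1$ |
| Product Epanechnikov on $[-1,1]^2$ | $9/25$ | $(81/80)^2$ |
| Radial Epanechnikov on the unit disc | $4/(3\pi)$ | $\ge1+16J_2(2\pi)^2/\pi^4>1.01$ |
| Standard Gaussian | $1/(4\pi)$ | $(\sum_{k\in\mathbb Z}e^{-4\pi^2k^2})^2$ |

The first row shows that the obstruction in Theorems 2 and 3 comes from radial symmetry. The last shows that the loss can be numerically negligible for a kernel of unbounded support.

## 5. Details of the Main Proofs

Several ingredients are classical. Inequality (8) is a form of Fejér's lemma. The density in Lemma 2 is an analogue of Rakhmanov's constrained equilibrium measure [17]. Lemma 3 uses Cramér's exponential tilting, and the laws (14) are of Kaiser–Bessel type [13]. Accumulating zeros by convolution is standard in tiling [10, 11]. The necessity part of Theorem 3 is an argument of Carlson type [2]. Entire functions with prescribed zeros are used for related Gaussian uniqueness problems in [12, 14].

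### 5.1. Proof of Theorem 1

Write $g=g_{z,\alpha}$ and $\operatorname{osc}_tg(x)=\sup_{|a|_\infty\le t}|g(x+a)-g(x)|$. The strip $s<x_j\le s+t$ has probability
$$\int_{x_j\le s}\big(f(x+te_j)-f(x)\big)dx\le\omega(t)/2.$$
Each factor $g_j$ of $g$ has values in $[0,1]$ and total variation 2, and $\operatorname{osc}_tg(x)\le\sum_j|dg_j|([x_j-t,x_j+t])$. Fubini's theorem gives
$$\int(\operatorname{osc}_tg)\,f\le4\omega(t).\tag{7}$$
As $m$ varies, $x/h-m$ visits each square $p+Q$ once, and then $|x-hm|_\infty\le(|p|_\infty+1)\bar h$. Hence
$$\int|G(x)-g(x)K^\circ(x/h)|f(x)\,dx\le4\Omega.$$

Let $\varphi$ be bounded and $\mathbb Z^2$-periodic. Since $\int_Q\varphi=\int_Q\varphi(x/h+v)\,dv$, a change of variables and (7) give
$$\Big|\int(gf)(x)\Big(\varphi(x/h)-\int_Q\varphi\Big)dx\Big|\le\|\varphi\|_\infty\sup_{v\in Q}\|gf-(gf)(\cdot-hv)\|_1\le5\|\varphi\|_\infty\omega(\bar h).\tag{8}$$
Apply (8) to $(g,K^\circ)$ and to $(g^2,(K^\circ)^2)$, noting that $g^2=g_{z,2\alpha}$. Both $|G|$ and $|K^\circ|$ are at most $\|K\|_*$, and $\|K\|_*\omega(\bar h)\le\Omega$. Therefore
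$$|\mathbb EG-P(z,\alpha)|\le9\Omega,\qquad|\mathbb EG^2-\kappa(K)P(z,2\alpha)|\le13\|K\|_*\Omega.$$
As $\|K\|_*\ge1$, we also have $|(\mathbb EG)^2-P^2|\le18\|K\|_*\Omega$. These bounds, (2) and $\sup P(z,2\alpha)=1$ prove 1) and the mean square statement of 2).

For the almost sure statement, write $K=(K+|K|)-|K|$ and normalize the two terms. This reduces the proof to $K\ge0$. Then $P_n^K(\cdot,0)$ is the distribution function of a finite measure.

At each $z\in(0,\infty]^2$ its expectation tends to $P(z,0)$, since the bias bound extends to infinite coordinates by monotone convergence. Its summands are bounded by $\|K\|_*$. Hoeffding's inequality and the Borel–Cantelli lemma thus give almost sure convergence at all $z$ with rational or infinite coordinates. The convergence is uniform by Pólya's theorem, because $P(\cdot,0)$ is continuous. Finally, each $g_{z,\alpha}$ is a probability mixture of the functions $g_{z',0}$, which gives uniformity in $\alpha$. ∎

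### 5.2. Preliminary Lemmas

The letter $N$ always denotes an element of $\mathcal S$, and $B(s)=\#\{N\le s\}$. We use two published results. The first is Landau's theorem with its error term (see [19]):
$$B(s)=\frac{bs}{\sqrt{\log s}}\Big(1+O\Big(\frac1{\log s}\Big)\Big).\tag{9}$$
The second is a case of Ramachandra's short interval theorem [18] (see also [15, Theorem 1.2]):
$$\#(\mathcal S\cap I_j)\sim\frac{b\,|I_j|}{\sqrt{\log j^3}},\qquad I_j=(j^3,(j+1)^3],\quad j\to\infty.\tag{10}$$
Partial summation in (9) gives
$$\sum_{N\le s}N^{-1}\sim2b\sqrt{\log s},\qquad\sum_{N\le s}N^{-1/2}\sim2b\sqrt{s/\log s}.\tag{11}$$

For $w\in\mathbb C$ put $q(w)=|\operatorname{Im}\sqrt w|$, so that $q(w)^2=(|w|-\operatorname{Re}w)/2$. Square roots have nonnegative real part. Recall the classical integral
$$\int_0^\infty\log|1-w/t^2|\,dt=\pi q(w).\tag{12}$$

Let $\mu$ be a rotation invariant signed measure on $\mathbb R^2$ with all exponential moments. Then $t\mapsto\widehat\mu(t,0)$ is even and entire. Thus $\widehat\mu(\xi)=\Phi_\mu(|\xi|^2)$ with $\Phi_\mu$ entire, and
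$$|\Phi_\mu(w)|\le\int e^{2\pi q(w)|x|}d|\mu|,\qquad\Phi_\mu(-y^2)=\int e^{2\pi yx_1}d\mu.\tag{13}$$
We use the same notation for functions and for random vectors.

Write $\operatorname{sinc}t=(\sin t)/t$ and $\operatorname{shc}t=(\sinh t)/t$. Choose a point on the sphere of radius $r$ in $\mathbb R^3$ with density proportional to $e^{2\pi sx_3}$, and let $Y_{r,s}$ consist of its first two coordinates. This vector is rotation invariant and $|Y_{r,s}|\le r$. The uniform law on the sphere has Fourier transform $\operatorname{sinc}(2\pi r|\zeta|)$. Continuing it analytically to $\zeta=(\xi,is)$ gives
$$\Phi_{Y_{r,s}}(w)=\frac{\operatorname{shc}(2\pi r\sqrt{s^2-w})}{\operatorname{shc}(2\pi rs)}.\tag{14}$$

**Lemma 1.** Let $\Lambda$ be a set of positive integers, and $\nu$ a measure on $[0,\infty)$ with density at most 1. Suppose that $D(s)=\#(\Lambda\cap[0,s])-\nu[0,s]$ satisfies $|D(s)|\le E(1+s)^\tau$, with $E\ge1$ and $\tau\in\{0,2/3\}$. Put $d_\Lambda(w)=\min(1,2\operatorname{dist}(w,\Lambda))$. Then, for $w\notin\Lambda$ and an absolute constant $C_0$,
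$$\Big|\int_0^\infty\log|1-w/s|\,dD(s)-\log d_\Lambda(w)\Big|\le C_0E(1+|w|)^\tau\log(2+|w|),$$
the integral being taken as an improper integral at infinity.

*Proof.* Put $\phi(s)=\log\max(|s-w|,\frac12)-\log\max(s,1)$. Then
$$\log|1-w/s|-\phi(s)=\log\min(1,2|s-w|)+\log^+(1/s).$$
The sum of this difference over $\Lambda$ is $\log d_\Lambda(w)$, and its $\nu$-integral has modulus at most 2.

On $[0,2|w|+2]$, each of the two terms of $\phi$ has at most two monotone pieces, so $\phi$ has variation $O(\log(2+|w|))$. Beyond this interval, $|\phi'(s)|\le2|w|/s^2$. Also $\phi D$ vanishes at 0 and at infinity. Integration by parts bounds $|\int\phi\,dD|$ by $E\int(1+s)^\tau|d\phi|$, which has the required size. ∎

**Lemma 2.** Let $\rho(s)=\frac2\pi\arcsin\min(1,s^{-1/2})$ and $u(w)=\int_0^\infty\log|1-w/s|\,\rho(s)\,ds$. Then
$$u(w)=4\int_0^1\big(\operatorname{Re}\sqrt{a^2-w}-a\big)\,da,$$
and the following properties hold.

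(a) If $q(w)\le y$, then $4q(w)-2\le u(w)\le u(-y^2)$. Also $u(-y^2)\ge\max(0,4y-2)$.

(b) On $(0,\infty)$, $u$ is negative and nonincreasing. On $[1,\infty)$, $u=-2$.

(c) For all $w$ and $J\ge1$, the sum $\frac4J\sum_{j=1}^J(\operatorname{Re}\sqrt{(j/J)^2-w}-j/J)$ differs from $u(w)$ by at most $4/J$.

*Proof.* We have $\rho(s)=\frac2\pi\int_0^{\min(1,\sqrt s)}(s-a^2)^{-1/2}da$. Fubini's theorem and the substitution $s=a^2+t^2$ give
$$u(w)=\frac4\pi\int_0^1\int_0^\infty\log\Big|\frac{t^2+a^2-w}{t^2+a^2}\Big|\,dt\,da,$$
and (12) yields the formula. The quantity $(\operatorname{Re}\sqrt\zeta)^2=(|\zeta|+\operatorname{Re}\zeta)/2$ is nondecreasing and 1-Lipschitz in $\operatorname{Re}\zeta$. So $\operatorname{Re}\sqrt{a^2-w}$ is nondecreasing in $a$ and lies between $q(w)$ and $\sqrt{a^2+q(w)^2}$. This gives (a) and (c), while (b) is read from the formula. ∎

The next lemma allows us to modify a Fourier transform without losing positivity.

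**Lemma 3.** Let $Z$ be a finite or infinite sum of independent rotation invariant vectors $Z_j$, with $|Z_j|\le r_j$ and $0<\sigma^2=\sum r_j^2<\infty$. Let $U$ be independent of $Z$ and uniform on the disc of radius $2\sigma$, and let
$$W(x)=(4\pi\sigma^2)^{-1}\,\mathbb P(|Z-x|\le2\sigma)$$
be the density of $Z+U$. Suppose that $\Psi$ is entire, real on $\mathbb R$, and satisfies
$$(1+|w|)^2|\Psi(w)|\le\frac{\Phi_Z(-y^2)\,e^{-4\pi\sigma y}}{110\,\sigma^2(1+y^2)}\qquad\text{whenever }q(w)\le y.\tag{15}$$
Then $\Phi_W-\Psi=\Phi_{W_1}$ for a radial function $W_1$ with $W/2\le W_1\le3W/2$.

*Proof.* By Hoeffding's lemma, the series for $Z$ converges in every $L^p$, $p<\infty$, and its partial sums have uniformly bounded exponential moments of each order.

The function $V(x)=\int\Psi(|\xi|^2)e^{2\pi ix\cdot\xi}d\xi$ is real, radial and continuous. Fix $x=(t,0)$ with $t\ge0$. By (15) we may move $\xi_1$ to $\xi_1+iy$. The point $w=(\xi_1+iy)^2+\xi_2^2$ satisfies $q(w)\le y$ and $|w|\ge|\xi|^2-y^2$, so $\int(1+|w|)^{-2}d\xi\le\pi(1+y^2)$. Hence, for every $y\ge0$,
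$$|V(x)|\le\frac{\pi}{110\sigma^2}\,m(y)e^{-4\pi\sigma y},\qquad m(y)=\mathbb Ee^{2\pi y(Z\cdot e_1-t)}.$$

If the convex function $m$ has no minimum on $[0,\infty)$, it is nonincreasing, and $V(x)=0$. Otherwise let $y$ be a minimizer. Then $m'(y)=0$, even if $y=0$, because $m'(0)=-2\pi t\le0$.

Consider the probability with density $e^{2\pi y(Z\cdot e_1-t)}/m(y)$ relative to $\mathbb P$. Under it $Z$ has mean $x$, and the $Z_j$ are still independent and bounded by $r_j$. Chebyshev's inequality gives probability at least $3/4$ to the event $|Z-x|\le2\sigma$. Returning to $\mathbb P$, we obtain
$$W(x)\ge\frac3{16\pi\sigma^2}\,m(y)e^{-4\pi\sigma y}\ge2|V(x)|.$$
Thus $|V|\le W/2$ everywhere, and Fourier inversion shows that $W_1=W-V$ has the stated properties. ∎

Fix a radial $C^\infty$ probability density $\psi\le1$ supported in the unit disc.

**Lemma 4.** Let $W_1$ be as in Lemma 3, and let $\mathcal F\subset\mathcal S$ be finite. By convolving $W_1/\int W_1$ with a probability law carried by the disc of radius $1+\sum_{N\in\mathcal F}1/(2\sqrt N)$, one can obtain a radial $C^\infty$ probability density $K$ with
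$$\|K\|_*\le9,\qquad|\widehat K|\le2|\widehat W_1||\widehat\psi|,\qquad\Phi_K=0\text{ on }\mathcal F.$$

*Proof.* Convolve with $\psi$ and with the laws of $Y_{1/(2\sqrt N),0}$ for $N\in\mathcal F$. By (14), the transform of the latter is $\operatorname{sinc}(\pi\sqrt{w/N})$, which vanishes at $N$. Moreover $\int W_1\ge1/2$. Finally, $K$ is a mixture of translates of $\psi$, each of which has norm $\|\cdot\|_*$ at most 9. ∎

### 5.3. Proof of Theorem 2

#### 5.3.1. The Interpolation Nodes

Fix $\theta>0$ with $\theta\ne1$, and $\varepsilon\in(0,1)$. For large $T$ put
$$\delta=\frac{\theta b}{\sqrt{\log T}},\qquad M=\delta T,\qquad R_0=\frac{2\delta\sqrt T}{\pi},\qquad d\nu=\delta\rho(s/T)\,ds.$$
The radius $R_0$ takes every large value as $T$ varies, and
$$4M=2\pi R_0\sqrt T=\frac{\pi^2R_0^2}{\delta}\sim\frac{2\pi c_*}{\theta}R_0^2\sqrt{\log R_0}.\tag{16}$$
In Section 5.3, the symbols $O$ and $o$ refer to $T\to\infty$ and depend only on $\theta$ and $\varepsilon$.

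**Lemma 5.** For large $T$ there is a set $\Lambda$ of positive integers such that $\#(\Lambda\cap[0,s])-\nu[0,s]=O(T^{5/6})$ uniformly in $s$, with
$$\Lambda\subset\mathcal S\ \text{ if }\theta<1,\qquad\Lambda\supset\mathcal S\cap[\varepsilon T,T]\ \text{ if }\theta>1.$$

*Proof.* Let $j_1=\lceil T^{1/3}\rceil$. Partition $(0,\infty)$ into the blocks $I_j$ with $0\le j<j_1^2$, and the blocks $(k^2,(k+1)^2]$ with $k\ge j_1^3$. Give the block $I=(s,s']$ the quota
$$\lfloor\nu[0,s']\rfloor-\lfloor\nu[0,s]\rfloor\le\lceil\nu(I)\rceil\le|I|.$$
Since $\rho(s)\le\min(1,s^{-1/2})$, we have $\nu(I_j)\le7\sqrt{Tj}=O(T^{5/6})$ for $1\le j<j_1^2$. Each block of the second kind has mass at most $3\delta\sqrt T$. It therefore suffices to choose in each block as many integers as its quota, apart from a bounded number of initial blocks, which may be left empty.

Let $\theta<1$. For $j\ge2$, the density of $\nu$ on $I_j$ is at most
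$$\delta\min(1,\sqrt{T/j^3})\le\theta b/\sqrt{\log j^3}.$$
By (10), $I_j$ contains enough elements of $\mathcal S$ once $j\ge j_0(\theta)$. A block of the second kind contains the numbers $k^2+i^2$ with $1\le i\le\sqrt{2k}$. As $k\ge T$, there are at least $\sqrt T\ge3\delta\sqrt T+1$ of them.

Let $\theta>1$. A block meeting $[\varepsilon T,T]$ has quota $(\theta+o(1))b|I|/\sqrt{\log T}$. By (10), this exceeds the number of its elements in $\mathcal S$. Choose all these elements, and complete every quota with arbitrary integers. ∎

Let $\Pi(w)=\prod_{\lambda\in\Lambda}(1-w/\lambda)$. The product converges because $\nu[0,s]\le2\delta\sqrt{Ts}$. By Lemma 1, there is an integer $L=O(T^{5/6})$ such that
$$(2+|w|)^{-L}\le\frac{|\Pi(w)|\,e^{-Mu(w/T)}}{d_\Lambda(w)}\le(2+|w|)^L.\tag{17}$$
In particular, for $\lambda\in\Lambda$,
$$|\Pi'(\lambda)|\ge(2+\lambda)^{-L}e^{Mu(\lambda/T)},\qquad\Big|\frac{\Pi(w)}{w-\lambda}\Big|\le2(2+|w|)^Le^{Mu(w/T)}.\tag{18}$$

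To absorb the polynomial factors, put $\chi(w)=(\operatorname{sinc}\sqrt{w/T})^{2L+4}$. From $|\operatorname{sinc}t|^2\le2e^{2|\operatorname{Im}t|}/(1+|t|^2)$ we get
$$(2+|w|)^{L+2}|\chi(w)|\le(2T)^{L+2}e^{(2L+4)q(w/T)}.\tag{19}$$
Note that $L\log T=o(M)$, and that $\chi\ge(\sin1)^{2L+4}=e^{-o(M)}$ on $[0,T]$.

#### 5.3.2. The Lower Bound

Take $\theta<1$, and choose $T$ so that $R=\theta R_0$. Let $K$ be any radial kernel supported in $|x|\le R$. By (13) and (16),
$$|\Phi_K(w)|\le\|K\|_1e^{4\theta Mq(w/T)}.$$
For large $T$ we have $4\theta M+2L+4\le4M$. On the circles $|w|=k+\frac12$ with $k$ an integer, (17), (19) and Lemma 2(a) then give $|\Phi_K\chi/\Pi|\le C_{K,T}|w|^{-2}$. So the residues of $\Phi_K(w)\chi(w)/(w\Pi(w))$ sum to zero:
$$1=-\sum_{\lambda\in\Lambda}\frac{\Phi_K(\lambda)\chi(\lambda)}{\lambda\Pi'(\lambda)}.$$

Since $\Lambda\subset\mathcal S$, (5) gives $|\Phi_K(\lambda)|^2\le\kappa(K)-1$. By (18), (19) and $u\ge-2$,
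$$|\chi(\lambda)/\Pi'(\lambda)|\le(2T)^{L+2}e^{2M}(2+\lambda)^{-2}.$$
It follows that $\kappa(K)-1\ge(2T)^{-2L-4}e^{-4M}$. This bound does not depend on $K$. As $\mathcal E$ is nonincreasing, it is positive for every $R$. By (16),
$$\limsup_{R\to\infty}\frac{-\log\mathcal E(R)}{R^2\sqrt{\log R}}\le\frac{2\pi c_*}{\theta^3}.$$
Now let $\theta\uparrow1$.

#### 5.3.3. The Upper Bound

Take $\theta>1$, $J=\lfloor T^{1/4}\rfloor$ and $r=\theta R_0/J$. Let $Z$ be the sum of independent vectors $Y_{r,\,j\sqrt T/J}$, $1\le j\le J$. In the notation of Lemma 3,
$$|Z|\le\theta R_0,\qquad\sigma=\theta R_0/\sqrt J,\qquad\sigma\sqrt T=o(M).$$
We have $|\operatorname{shc}t|\le e^{|\operatorname{Re}t|}$ for complex $t$, and $\operatorname{shc}t\ge e^t/(1+2t)$ for $t\ge0$. Also $2\pi r\sqrt T=4\theta M/J$. Hence (14) and Lemma 2(c) give, uniformly in $w\in\mathbb C$ and $v\ge0$,
$$\begin{aligned}\log|\Phi_Z(w)|&\le\theta Mu(w/T)+o(M),\\ \log\Phi_Z(-Tv^2)&\ge\theta Mu(-v^2)-o(M)(1+v).\end{aligned}\tag{20}$$

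Define
$$\Psi(w)=\sum_{\varepsilon T\le N\le T}\frac{\Phi_W(N)}{\Pi'(N)\chi(N)}\cdot\frac{\Pi(w)\chi(w)}{w-N}.$$
By Lemma 5, $\Psi$ is entire and agrees with $\Phi_W$ on $\mathcal S\cap[\varepsilon T,T]$. Put $\eta=-(\theta-1)u(\varepsilon)>0$. Since $|\Phi_W|\le|\Phi_Z|$ on $[0,\infty)$, (18), (20) and Lemma 2(b) bound each coefficient in the sum by $e^{-\eta M+o(M)}$. There are at most $T$ terms, so (18) and (19) yield
$$\log\big((1+|w|)^2|\Psi(w)|\big)\le Mu(w/T)-\eta M+o(M)\big(1+q(w/T)\big).\tag{21}$$

We check (15), writing $y=v\sqrt T$. By (20), (21) and Lemma 2(a), the logarithm of the ratio of its left side to its right side is at most
$$-M\big\{(\theta-1)\max(0,4v-2)+\eta\big\}+o(M)(1+v).$$
The expression in braces is at least a positive constant times $1+v$. So (15) holds for all $y\ge0$ once $T$ is large.

Lemma 3 now provides $W_1\ge0$, supported in $|x|\le\theta R_0+2\sigma$, with $\Phi_{W_1}=0$ on $\mathcal S\cap[\varepsilon T,T]$. By (20), (21) and Lemma 2(b), we also have $|\Phi_{W_1}|\le e^{-2M+o(M)}$ on $[T,\infty)$.

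Apply Lemma 4 with $\mathcal F=\mathcal S\cap[1,\varepsilon T)$. The transform $\Phi_K$ of the resulting density vanishes at every $N\le T$, so
$$\kappa(K)-1\le e^{-4M+o(M)}\sum_m|\widehat\psi(m)|^2=e^{-4M+o(M)}.$$
By (11), $\sum_{N\in\mathcal F}1/(2\sqrt N)\sim\pi\sqrt\varepsilon R_0/(2\theta)$. For large $T$, the support of $K$ therefore lies in the disc of radius $R=(\theta+2\sqrt\varepsilon)R_0$. By (16),
$$\liminf_{R\to\infty}\frac{-\log(\kappa(K)-1)}{R^2\sqrt{\log R}}\ge\frac{2\pi c_*}{\theta(\theta+2\sqrt\varepsilon)^2}.$$
Letting $\theta\downarrow1$ and $\varepsilon\downarrow0$ completes the proof, for the restricted class as well. ∎

### 5.4. Proof of Corollary 1

We have $2\pi c_*(tR_n)^2\sqrt{\log(tR_n)}\sim t^2\gamma\log n$. By Theorem 2, $\mathcal E(tR_n)=n^{-t^2\gamma+o(1)}$, and the same holds for the restricted infimum. For kernels supported in $|x|\le tR_n$ with bounded norm $\|\cdot\|_*$, assumption $C$ gives $\Omega=O(R_nn^{-\beta})$. The right side of (6) is then $o(n^{-\gamma})$, and both statements follow. ∎

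### 5.5. Proof of Theorem 3

#### 5.5.1. Necessity

Suppose that $K$ exists for some $c$, and fix $0<c'<c$. By (13),
$$\log|\Phi_K(w)|\le O(1)+\sup_{t\ge0}\Big(2\pi qt-c't^2\sqrt{\log^+t}\Big)\le(1+o(1))\frac{\pi^2q^2}{c'\sqrt{\log q}}$$
as $q=q(w)\to\infty$. The second inequality follows by treating $t\le q/\log q$ and $t>q/\log q$ separately. Moreover, $\Phi_K$ is bounded where $q$ is bounded. Hence $\log^+|\Phi_K(w)|=o(|w|)$ and, since $q(\pm iy)^2=y/2$,
$$\log^+|\Phi_K(\pm iy)|\le(1+o(1))\frac{\pi^2y}{\sqrt2\,c'\sqrt{\log y}}.$$

Carleman's formula [2, §1.2] concerns an entire function $\Phi\not\equiv0$ with zeros $r_ke^{i\phi_k}$ in the right half-plane. It states that
$$\begin{aligned}\sum_{1<r_k<r}\Big(\frac1{r_k}-\frac{r_k}{r^2}\Big)\cos\phi_k={}&\frac1{2\pi}\int_1^r\Big(\frac1{y^2}-\frac1{r^2}\Big)\log|\Phi(iy)\Phi(-iy)|\,dy\\&+\frac1{\pi r}\int_{-\pi/2}^{\pi/2}\log|\Phi(re^{i\phi})|\cos\phi\,d\phi+O(1).\end{aligned}$$
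We have $\Phi_K(0)=1$, and $\Phi_K=0$ on $\mathcal S$ by (5). By (11), the left side is at least $(2b+o(1))\sqrt{\log r}$. The right side is at most $(\sqrt2\pi/c'+o(1))\sqrt{\log r}$. Thus $c'\le c_*$, and so $c\le c_*$.

#### 5.5.2. Existence at the Critical Constant

Write $r=|w|$ and $\ell=\ell(r)=\sqrt{\log r}$ for large $r$.

*Step 1: a function vanishing on $\mathcal S$.* Let $\Pi_0(w)=\prod_N(1-w^2/N^2)$. Bounding the factors one by one gives
$$|\Pi_0(w)/(w-N)|\le2\Pi_0(ir).\tag{22}$$
By (9), $B(rt)/(rt)=b/\ell+O((1+|\log t|)/\ell^3)$ for $t\ge r^{-1/2}$, and this ratio never exceeds 1. Integration by parts therefore gives
$$\log\Pi_0(ir)=r\int_0^\infty\frac2{1+t^2}\,\frac{B(rt)}{rt}\,dt=\frac{\pi br}{\ell}+O\Big(\frac r{\ell^3}\Big).\tag{23}$$

Next let $p(s)=\#(\mathcal S\cap I_j)/|I_j|$ for $s\in I_j$. Apply Lemma 1 with $\Lambda=\mathcal S$, $d\nu=p(s)\,ds$ and $\tau=2/3$, at the points $w$ and $-w$. Letting $w\to N$, we obtain
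$$\log|\Pi_0'(N)|=N\int_0^\infty\log|1-t^{-2}|\,p(Nt)\,dt+O(N^{2/3}\log N).$$
By (10), $\ell(N)p(Nt)\to b$ for each $t>0$, and $\ell(N)p(Nt)\le C(1+t^{-1/2})$. Dominated convergence and (12) at $w=1$ give
$$\log|\Pi_0'(N)|=o(N/\ell(N)).\tag{24}$$

*Step 2: a random walk.* For a constant $A>0$ to be chosen, put $a(r)=\pi b/\ell+A/\ell^3$. Define $s_j>e$ by
$$\int_e^{s_j}\big(-6s\,a'(s)\big)\,ds=j,\qquad j\ge1.$$
The counting function $n(r)$ of the $s_j$ differs by at most 1 from the same integral taken up to $r$. Whatever $A$ is, $n(r)\sim3\pi br/\ell^3$. Partial summation gives
$$\sum_{s_j>r}\frac1{6s_j}=a(r)+O(1/r),\qquad\sum_{s_j\le r}\sqrt{\frac r{s_j}}\sim2n(r),\qquad\sum_{s_j>r}\frac{r^2}{s_j^2}\sim n(r).$$

The sum of independent vectors $Y_{1/(2\pi\sqrt{s_j}),0}$ has transform $H(w)=\prod_j\operatorname{sinc}\sqrt{w/s_j}$. For the factors with $s_j\le r$, use $|\operatorname{sinc}t|\le e^{|t|}$, and $\operatorname{sinc}t\ge1$ for imaginary $t$. For the others, use $\log\operatorname{sinc}t=-t^2/6+O(|t|^4)$ on $|t|\le1$. For $r\ge r_0(A)$ this gives
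$$\log|H(w)|\le-a(r)\operatorname{Re}w+C_1r/\ell^3,\qquad\log H(-r)\ge a(r)r-C_1r/\ell^3,\tag{25}$$
where $C_1>0$ does not depend on $A$. Enlarge $C_1$ so that it also serves as the implied constant in (23), and fix $A=6C_1$.

*Step 3: correction of the transform.* Let $Z$ be the sum of two independent copies of this walk. In the notation of Lemma 3, $\Phi_Z=H^2$ and $\Phi_W=H^2\Phi_U$. Put
$$c_N=\frac{H(N)\Phi_U(N)}{\Pi_0'(N)},\qquad\Psi(w)=H(w)\sum_{N>N_0}c_N\frac{\Pi_0(w)}{w-N}.$$
By (24) and (25), $\log|c_N|\le-(\pi b-o(1))N/\ell(N)$, so $\sum|c_N|<\infty$. By (22), $\Psi$ is entire, it agrees with $\Phi_W$ at every $N>N_0$, and
$$(1+r)^2|\Psi(w)|\le\Theta(w)\sum_{N>N_0}|c_N|,\qquad\Theta(w)=2(1+r)^2|H(w)|\Pi_0(ir).$$
Since $-\operatorname{Re}w=2q(w)^2-r$, (23) and (25) give, for large $r$,
$$\log\Theta(w)\le2a(r)q(w)^2-(A-3C_1)\frac r{\ell^3}=2a(r)q(w)^2-3C_1\frac r{\ell^3}.$$

Put $\Gamma(s)=2a(s)s-3C_1s/\ell(s)^3$. Beyond some large $r_1$, the function $a$ decreases, while $s/\ell(s)^3$ and $\Gamma$ increase. As $r\ge q(w)^2$, it follows that
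$$\log\Theta(w)\le\Gamma(y^2)\qquad\text{when }r_1\le q(w)^2\le y^2.$$
On the set $q(w)^2<r_1$, $\Theta$ is bounded. On the other hand, $\Phi_Z(-y^2)\ge1$ for all $y$, and (25) gives, for large $y$,
$$\log\Phi_Z(-y^2)\ge\Gamma(y^2)+C_1y^2/\ell(y^2)^3.$$
The last term dominates $4\pi\sigma y+\log(1+y^2)$. Hence, whenever $q(w)\le y$, $\Theta(w)$ is at most a fixed multiple of the right side of (15). So (15) holds if $N_0$ is large enough.

Lemma 3, followed by Lemma 4 with $\mathcal F=\mathcal S\cap[1,N_0]$, produces a smooth radial density $K$ with $\Phi_K=0$ on all of $\mathcal S$. Thus $\kappa(K)=1$.

*Step 4: the tail.* Let $t=|x|$. By the construction and Markov's inequality, there is a constant $C$ such that, for all $y\ge0$,
$$K(x)\le C\,\mathbb P(|Z-x|\le C)\le C\,\Phi_Z(-y^2)\,e^{-2\pi y(t-C)}.$$
By (25),
$$\log\Phi_Z(-y^2)\le\frac{\sqrt2\,\pi b\,y^2}{\sqrt{\log y}}\Big(1+O\Big(\frac1{\log y}\Big)\Big).$$
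Choose $y=t\sqrt{\log t}/(\sqrt2\,b)$. Then $2\pi yt=2c_*t^2\sqrt{\log t}$ and $\log y=\log t+\frac12\log\log t+O(1)$. Therefore
$$\log K(x)\le-c_*t^2\sqrt{\log t}\,\Big(1+\frac{\log\log t-O(1)}{4\log t}\Big).$$
The last factor exceeds 1 for large $t$. This proves existence for $c=c_*$, and hence for every smaller $c$. ∎

## 6. Conclusion

Under $H_1$ and $H_2$, the limiting variance of the Riemann-sum estimator is governed by $\kappa(K)\ge1$, so no fixed kernel improves on the empirical estimator at first order. For radial kernels we have found the sharp exponential order of the least possible loss as the support radius grows, and the exact tail constant at which the loss can vanish. In both problems, requiring smoothness and nonnegativity leaves the constant unchanged. Theorem 2 is asymptotic in $R$, and it does not identify the best kernel for a fixed small radius.

## References

[1] Beck, J. (1989). On a lattice point problem of H. Steinhaus. *Studia Sci. Math. Hungar.*, 24, 263–268.

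[2] Boas, R. P. (1954). *Entire Functions*. Academic Press.

[3] Ciss, Y., Deme, E. and Dhaker, H. (2019). Some improvement on non-parametric estimation of income distribution and poverty index. arXiv:1909.06476.

[4] Ciss, Y., Dia, G. and Diakhaby, A. (2014). Bidimensional non-parametric estimation of well-being distribution and poverty index. *Afrika Statistika*, 9, 695–725.

[5] Ciss, Y. and Diakhaby, A. (2018). Bidimensional asymptotic normality of the moving kernel poverty index estimate. In *A Collection of Papers in Mathematics and Related Sciences*, Chapter 7. doi:10.16929/sbs/2018.100-02-03.

[6] Ciss, Y., Sinclair, M. D., Bangoura, M. D. and Diakhaby, A. (2026). Bivariate radialsymmetric kernel density estimation of well-being distribution and poverty index. *Amer. J. Theor. Appl. Stat.*, 15(5), 177–201.

[7] Dia, G. (2008). Estimation nonparamétrique de la distribution des revenus et de l'indice de pauvreté. *C. R. Math. Acad. Sci. Paris*, 346, 907–912.

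[8] Duclos, J.-Y., Sahn, D. E. and Younger, S. D. (2006). Robust multidimensional poverty comparisons. *Economic Journal*, 116, 943–968.

[9] Foster, J., Greer, J. and Thorbecke, E. (1984). A class of decomposable poverty measures. *Econometrica*, 52, 761–766.

[10] Kolountzakis, M. N. and Papageorgiou, E. (2021). Functions tiling with several lattices. arXiv:2106.11701.

[11] Kolountzakis, M. N. and Wolff, T. (1999). On the Steinhaus tiling problem. *Mathematika*, 46, 253–280.

[12] Kulikov, A., Nazarov, F. and Sodin, M. (2023). Fourier uniqueness and non-uniqueness pairs. arXiv:2306.14013.

[13] Lewitt, R. M. (1990). Multidimensional digital image representations using generalized Kaiser–Bessel window functions. *J. Opt. Soc. Amer. A*, 7, 1834–1846.

[14] Lysen, T. K. (2026). Discrete Pauli pairs. arXiv:2605.23079.

[15] Matomäki, K. and Teräväinen, J. (2023). On the Möbius function in all short intervals. *J. Eur. Math. Soc.*, 25, 1207–1225. arXiv:1911.09076.

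[16] Nilchian, M., Ward, J. P., Vonesch, C. and Unser, M. (2015). Optimized Kaiser–Bessel window functions for computed tomography. *IEEE Trans. Image Process.*, 24, 3826–3833.

[17] Rakhmanov, E. A. (1996). Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable. *Sb. Math.*, 187, 1213–1228.

[18] Ramachandra, K. (1976). Some problems of analytic number theory. *Acta Arith.*, 31, 313–324.

[19] Shanks, D. (1964). The second-order term in the asymptotic expansion of $B(x)$. *Math. Comp.*, 18, 75–86.

[20] Silverman, B. W. (1986). *Density Estimation for Statistics and Data Analysis*. Chapman & Hall.

[21] Wu, Z. (1997). Compactly supported radial functions and the Strang–Fix condition. *Appl. Math. Comput.*, 84, 115–124.
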